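# Sampling Lower Bounds without Independent Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jensen-Shannon lower bound of Bar-Yossef is stated for sampling algorithms with i.i.d. queries. Its strongest form involves only the histograms of the hard inputs. That form was known to apply to general algorithms for symmetric functions when they make $O(\sqrt n)$ queries to an input of length $n$. We extend it to adaptive public-coin algorithms with up to a linear number $q$ of queries, over any alphabet. The bound loses a factor of $O(\log n/\log(n/q))$, which is a constant for $q\le n^{1-\Omega(1)}$. We show that this loss is unavoidable throughout the range.

We also prove a reduction that is not tied to any divergence. A $q$-query bounded-error algorithm yields a classifier for the histograms of any number of pairwise disjoint inputs, using $O(q\log n/\log(n/q))$ i.i.d. samples. Thus all bounded-error lower bounds for multi-way classification become query lower bounds. This holds even though the algorithm itself cannot in general be simulated from i.i.d. samples.

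## 1 Introduction

A sampling algorithm reads a few positions of a long input, possibly adaptively, and approximates a function of the whole input. The standard statistical lower bounds concern a weaker observer, who receives independent samples from a distribution. This paper determines the loss in passing from the second setting to the first, for lower bounds based on multi-way classification.

**Motivation.** Suppose that no output is acceptable for two of the inputs $\mathbf x_1,\dots,\mathbf x_\ell\in\mathcal X^n$. The main theorem of Bar-Yossef [Bar03, Theorem 6.5] says that a private-coin algorithm with error $\delta$ and $q$ i.i.d. queries satisfies

$$q\ \ge\ \frac{B}{J},\qquad B=H(\lambda)-\delta\log(\ell-1)-H_2(\delta).\tag{1}$$

Here $\lambda$ is any prior on the $\ell$ inputs. The quantity $J$ is the Jensen-Shannon divergence among the distributions of one (index, answer) pair. If the algorithm ignores indices, one may use the distributions of the answer alone. For uniform queries these are the histograms of the inputs.

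The second version can be much stronger. Two inputs that differ in an $\epsilon$ fraction of their positions have index-answer divergence $\epsilon\log2$ under uniform queries, while their histograms may have divergence $O(\epsilon^2)$.

To apply the histogram version to general algorithms for symmetric functions, [Bar03] simulates them from i.i.d. samples. This requires $q\le\sqrt{2\delta n}$. Past that point a query algorithm has a real advantage: when it sees a symbol twice, it knows whether it has found two different copies.

**Summary of contributions.** Our main theorem (Theorem 6.2) removes this restriction. Let $J$ be the divergence among the histograms. Every adaptive public-coin algorithm for a symmetric function either makes $\Omega(n)$ queries or satisfies

$$q\cdot\left(1+\frac{\log^+(1/J)}{\log(n/q)}\right)\ \ge\ \Omega\!\left(\frac BJ\right).\tag{2}$$

The constants do not depend on the alphabet or on $\ell$. When $B\ge1$, the factor in parentheses is $O(\log n/\log(n/q))$. Consequently (1) holds up to a constant for $q\le n^{1-\gamma}$, for every fixed $\gamma>0$.

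Our second result (Theorem 5.1) strengthens the reduction underlying (1). From a $q$-query algorithm with constant error we obtain a classifier for the $\ell$ histograms with the same error and

$$O\!\left(q\cdot\frac{\log n}{\log(n/q)}\right)\tag{3}$$

i.i.d. samples. Below $n^{1-\gamma}$, the query complexity of identifying a histogram from an arbitrary list therefore equals its i.i.d. sample complexity, up to a constant factor. No argument that uses only these inputs and their permutations can give a better bound.

Both (2) and (3) are tight up to constants for every $q$ in their range (Theorem 8.1). In particular, the histogram version of (1) is false for general algorithms once $q=n^{1-o(1)}$.

Neither result can follow from a general simulation. For every $\gamma>0$, some symmetric problem takes $O(\sqrt n)$ queries but $\Omega(n^{1-\gamma})$ i.i.d. samples (Proposition 4.2).

For completeness, the main theorem also records that the index-answer version of (1) holds with no loss for all adaptive algorithms. That part is a routine application of the chain rule.

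**Methodology.** By symmetry, a query algorithm amounts to sampling without replacement. We give an observer samples of both kinds, and continuously exchange samples without replacement for samples with replacement. Throughout the exchange we track the expectation of

$$\|\boldsymbol\pi\|_2+\|\boldsymbol\pi\|_{1+s},\qquad s=1/\log(n/\delta),$$

where $\boldsymbol\pi$ is the posterior distribution on the $\ell$ inputs.

The first norm controls the error probability. The second responds to information about every input of posterior mass at least $1/\mathrm{poly}(n)$. Unlike the entropy, it is bounded independently of $\ell$. The rate of exchange is governed by an inequality about a single symbol (Lemma 5.3), and a simpler version of the same case analysis proves (2).

**Related work.** The closest work is [Bar03], whose canonical forms extend those of [BKS01]. Sampling with and without replacement were compared in total variation by Diaconis and Freedman [DF80], and in KL divergence by Stam [Sta78], with refinements in [HM20, JGK24]. Stam's bound implies that $q\le n/2$ draws carry at most $qJ+O(|\mathcal X|q^2/n^2)$ information. For $|\mathcal X|=\Theta(n)$ this proves no lower bound beyond $O(\sqrt{nB})$. Another approach is to draw the input itself at random [RRSS09, WY16]. It requires the problem to tolerate random perturbations of the histogram, which we do not assume. Pensia, Jog, and Loh [PJL24] characterize the i.i.d. sample complexity of two-class problems.

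Several of our tools have precedents. Expected norms of the posterior define Arimoto's conditional entropy [Ari77]. Orders within an inverse logarithm of $1$ are used in [PJL24]. Differentiating information in the intensity of a Poisson observation appears in [GSV08, AW12]. Comparing channels one coordinate at a time, for all priors, is the idea of the "more capable" order of Körner and Marton [KM77]. See [KH24] for a version with additive slack and [Hir25] for Rényi versions. To our knowledge, (2) and (3) are new.

Sections 2 and 3 fix the tools and the model. Section 4 recalls the canonical form and shows the limits of simulation. Section 5 proves the reduction, and Section 6 proves the main theorem. Sections 7 and 8 contain applications and matching examples.

## 2 Preliminaries

### 2.1 Notations and conventions

Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. Products of vectors are taken coordinatewise, and $\mathbf 1_{\mathcal A}$ is the indicator vector of a set $\mathcal A$. We have not optimized constants.

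Following [BKS01, Bar03], a function $f:\mathcal X^n\to\mathcal Y$ comes with sets $A_{f,\epsilon}(\mathbf x)\subseteq\mathcal Y$ of acceptable outputs. An algorithm *$(\epsilon,\delta)$-approximates* $f$ if, on every input, its output is acceptable with probability at least $1-\delta$. Promise problems are included by accepting every output outside the promise. Two inputs are *$\epsilon$-disjoint* if they share no acceptable output.

Given inputs $\mathbf x_1,\dots,\mathbf x_\ell$ with $\ell\ge2$, let $a_j(x)$ be the number of occurrences of the symbol $x$ in $\mathbf x_j$. Write $\mathbf a(x)=(a_j(x))_{j\in[\ell]}$. The *histogram* of $\mathbf x_j$ is the distribution $\nu_j=a_j/n$. Only symbols that occur in these inputs matter, so we take $\mathcal X$ to be finite.

### 2.2 Information theory

Let $\lambda$ be a distribution on $[\ell]$ and $\mu_\lambda=\sum_j\lambda(j)\mu_j$. The Jensen-Shannon divergence [Lin91] is

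$$JS_\lambda(\mu_1,\dots,\mu_\ell)=\sum_j\lambda(j)\,D_{KL}(\mu_j\parallel\mu_\lambda).$$

It equals $I(D;X)$, where $D\sim\lambda$ and $X\sim\mu_D$. We use Fano's inequality [CT91] in the following form.

**Proposition 2.1.** *If $D\sim\lambda$ can be guessed from $X$ with error probability at most $\delta\le\frac12$, then $I(D;X)\ge H(\lambda)-\delta\log(\ell-1)-H_2(\delta)$, where $H_2$ is the binary entropy.*

### 2.3 Distance measures

For $s\in[0,1]$, $u\ge0$, and $c>0$, define

$$d_s(u,c)=c^{-s}(u-c)^2\int_0^1(1-\theta)\big((1-\theta)c+\theta u\big)^{s-1}\,d\theta .$$

Taylor's formula gives

$$d_0(u,c)=u\log\frac uc-u+c,\qquad s\cdot d_s(u,c)=\frac{u^{1+s}c^{-s}+sc}{1+s}-u.\tag{4}$$

The following estimates are proved in Appendix A.

**Proposition 2.2.** *Let $s\in[0,1]$, $u\ge0$, and $c>0$.*

1. *If $0\le z\le u$ and $c\ge2z$, then $d_s(u-z,c-z)\le4d_s(u,c)$.*
2. *If $u\le c/2$, then $d_s(u,c)\ge c/8$.*
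3. *If $u\ge1$ and $|u-c|\ge\frac12$, then $c^sd_s(u,c)\ge1/(12u)$.*
4. *If $T\ge e^2$, $T^s\le e$, and $c\le u/T$, then $c^sd_s(u,c)\ge u^{1+s}(\log T)/(2e)$.*

We also use the following facts twice. Let $0<\rho\le e^{-20}$ and $M=\rho^{-1/4}\ge e^5$. Then

$$\binom az\rho^z\le(eM^{-3})^z\quad(1\le z\le a\le Mz),\qquad\quad\sum_{z\ge1}z^2(eM^{-3})^z\le2eM^{-3}.\tag{5}$$

They follow from $\binom az\le(ea/z)^z$ and $\sum_zz^2y^z=y(1+y)/(1-y)^3$.

## 3 The sampling model

An algorithm has a finite set of *probes*. On input $\mathbf x$, probe $i$ returns a fresh sample from a finitely supported distribution determined by $\mathbf x$ and $i$.

An ordinary query is a probe that returns a specified coordinate of $\mathbf x$. An algorithm *without advice* uses only ordinary queries. Advice, such as a row of a matrix sampled according to its weight, is modelled by other probes.

The choice of probes and the output may depend on all earlier answers, and on one public random string $R$ that is independent of the input. The *cost* is the worst-case number of probes. By padding, we assume that an algorithm of cost at most $q$ makes exactly $q$ probes. The private-coin i.i.d. algorithms of [Bar03], whether index-oblivious or not, correspond to the case of a single probe.

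Let $\psi_j$ be the distribution of the (probe, answer) pair at a uniformly random step, when the input is $\mathbf x_j$. The next bound is a form of the standard adaptive tensorization of mutual information (cf. [SC19]).

**Proposition 3.1.** *If the input is $\mathbf x_D$ with $D\sim\lambda$, then $I(D;\mathrm{output})\le q\cdot JS_\lambda(\psi_1,\dots,\psi_\ell)$.*

*Proof.* Let $P_t$ and $A_t$ be the $t$-th probe and answer. Let $S$ be uniform on $[q]$ and independent of everything else. The probe $P_t$ is determined by $R$ and the earlier answers. Given $D$ and $P_t$, the law of $A_t$ depends neither on the history nor on $t$. By the chain rule,

$$I(D;R,A_1,\dots,A_q)\le\sum_t\big(H(A_t\mid P_t)-H(A_t\mid D,P_t)\big)\le q\big(H(A_S\mid P_S)-H(A_S\mid D,P_S)\big).$$

The right side equals $q\,I(D;A_S\mid P_S)$, which is at most $q\,I(D;P_S,A_S)$. ∎

## 4 Canonical forms for symmetric functions

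We call $f$ *symmetric* if there is a map $g:\mathcal Y\to\mathcal Y$ such that, whenever $y$ is acceptable for a permutation of $\mathbf x$, the value $g(y)$ is acceptable for $\mathbf x$. This is the class for which [Bar03] obtains index-oblivious algorithms. Usually $g$ is the identity.

**Lemma 4.1** ([Bar03, Lemma 4.3]). *Suppose an algorithm without advice, of cost at most $q\le n$, $(\epsilon,\delta)$-approximates a symmetric $f$. Then $f$ can be $(\epsilon,\delta)$-approximated from $q$ symbols drawn from the input uniformly without replacement, with their positions hidden.*

The next step in [Bar03] replaces these draws by i.i.d. draws when $q\le\sqrt{2\delta n}$. That step fails badly already at large constant multiples of $\sqrt n$.

**Proposition 4.2.** *Fix an integer $k\ge1$, and let $n$ be a large multiple of $2^{k+3}$. There is a symmetric problem that can be solved with error $\frac13$ using $O(2^{k/2}\sqrt n)$ queries, but not using $\frac12n^{k/(k+1)}$ i.i.d. samples from the histogram.*

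*Proof.* Let $d=n/2^{k+3}$ and $m=n-d$. The input contains the symbols of an unknown $d$-element set $\mathcal S\subseteq[m]$ twice each, and the other symbols of $[m]$ once each. The task is to output an element of $\mathcal S$.

Select each position independently with probability $p=\sqrt{2/d}$. Query the selected positions, unless there are more than $10pn$ of them. This finds a repeated symbol except with probability at most $e^{-2}+0.1<\frac13$.

Now take $N\le\frac12n^{k/(k+1)}$ i.i.d. samples, with $\mathcal S$ uniformly random. Some symbol appears more than $k$ times with probability at most $\binom N{k+1}(2/n)^k\le\frac14$. Suppose none does.

The posterior probability of $\mathcal S$ is proportional to $2^{Y(\mathcal S)}$, where $Y(\mathcal S)$ counts the samples lying in $\mathcal S$. Swapping a given $x\in\mathcal S$ for an element outside $\mathcal S$ decreases this weight by a factor of at most $2^k$. Each set containing $x$ has $m-d$ such swaps, and each set avoiding $x$ arises from $d$ of them. So $x\in\mathcal S$ has posterior probability at most $2^kd/(m-d)\le\frac14$. The overall success probability is at most $\frac12$. ∎

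## 5 Reduction from classification to sampling

A *$\delta$-error classifier* is a randomized rule that, for every $j$, outputs $j$ with probability at least $1-\delta$ when its data come from the $j$-th class. In spite of Proposition 4.2, classifiers do transfer from one kind of sampling to the other.

**Theorem 5.1.** *Let $0<\delta\le\frac13$ and $\log(1/\delta)\le q\le e^{-30}n$. Suppose an algorithm without advice, of cost at most $q$, $(\epsilon,\delta)$-approximates a symmetric $f$. Let $\mathbf x_1,\dots,\mathbf x_\ell$ be pairwise $\epsilon$-disjoint. Then their histograms $\nu_1,\dots,\nu_\ell$ have a $\delta$-error classifier that uses*

$$O\!\left(q\cdot\frac{\log(n/\delta)}{\log(n/q)}\right)$$

*i.i.d. samples. The implied constant is absolute.*

We first define the gain from one more draw. We then compare the gains of the two kinds of draws, and finally integrate the comparison.

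### 5.1 The gain of a draw

Let $\beta=1+\sigma\in(1,2]$. Let $\mathbf w\in\mathbb R_{\ge0}^\ell$ be nonzero, and let $\mathbf u\in\mathbb R^\ell$ be nonnegative on the support of $\mathbf w$. Sums over $j$ range over this support. Define

$$G_\beta(\mathbf w,\mathbf u)=\|\mathbf{wu}\|_\beta-\|\mathbf w\|_\beta^{-\sigma}\sum_jw_j^\beta u_j,\qquad c_\beta(\mathbf w,\mathbf u)=\frac{\|\mathbf{wu}\|_\beta}{\|\mathbf w\|_\beta}.$$

Set $G_\beta(\mathbf 0,\mathbf u)=0$. The function $G_\beta$ is homogeneous of degree one in $\mathbf w$.

**Proposition 5.2.**

1. *$0\le G_\beta(\mathbf w,\mathbf u)\le\|\mathbf{wu}\|_\beta$.*
2. *For every scalar $b\ge0$, $G_\beta(\mathbf w,\mathbf u)\le2\|\mathbf w(\mathbf u-b)\|_\beta$.*
3. *For every $c>0$, $G_\beta(\mathbf w,\mathbf u)\le\sigma\|\mathbf w\|_\beta^{-\sigma}\sum_jw_j^\beta d_\sigma(u_j,c)$. Equality holds if $c=c_\beta(\mathbf w,\mathbf u)$.*

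*Proof.* By Hölder's inequality, $|\sum_jw_j^\beta y_j|\le\|\mathbf w\|_\beta^\sigma\|\mathbf{wy}\|_\beta$ for every $\mathbf y$. This gives Part 1. Together with the triangle inequality, it shows that both terms defining $G_\beta$ are within $\|\mathbf w(\mathbf u-b)\|_\beta$ of $b\|\mathbf w\|_\beta$. This gives Part 2. By (4), the right side of Part 3 equals

$$G_\beta(\mathbf w,\mathbf u)+\sigma\|\mathbf w\|_\beta\,d_\sigma\big(c_\beta(\mathbf w,\mathbf u),c\big).\qquad∎$$

### 5.2 Comparison at one symbol

Suppose a symbol has $a_j$ copies in the $j$-th input, and $z$ copies have already been drawn without replacement. Further copies arrive at rate $a_j-z$ without replacement, and at rate $a_j$ with replacement.

For a fixed $z$, the first kind of arrival can be far more informative. The next lemma bounds this advantage after averaging over $z$.

**Lemma 5.3.** *Let $0<\eta\le\rho\le e^{-20}$ and $0\le r\le\rho$. Put*

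$$s=\frac1{\log(1/\eta)},\qquad\alpha=1+s,\qquad L=\frac{\log(1/\eta)}{\log(1/\rho)},\qquad G=G_\alpha+G_2 .$$

*Let $\mathbf v\in\mathbb R_{\ge0}^\ell$ and $\mathbf a\in\mathbb Z_{\ge0}^\ell$, and define $w^{(z)}_j=v_j\binom{a_j}zr^z$. Then*

$$\sum_{z\ge0}G(\mathbf w^{(z)},\mathbf a-z)\ \le\ 700L\sum_{z\ge0}G(\mathbf w^{(z)},\mathbf a)+6\eta\sum_{z\ge0}\|\mathbf w^{(z)}\mathbf a\|_1 .$$

*Proof.* Note that $\mathbf w^{(0)}=\mathbf v$. If $\mathbf{va}=\mathbf 0$, every term vanishes, so assume otherwise.

Set $M=\rho^{-1/4}$ and $T=\sqrt M$. Then $L\ge1$, $1/(s\log M)=4L$, $T\ge\max\{12,\log M\}$, and $T^s\le e$. We repeatedly use $\|\cdot\|_2\le\|\cdot\|_\alpha\le\|\cdot\|_1$, as well as

$$\xi\le e\,\xi^\alpha+\eta\qquad(\xi\ge0).\tag{6}$$

Inequality (6) holds because $\xi\ge\eta$ implies $\xi^s\ge1/e$.

If $c=c_\alpha(\mathbf w,\mathbf a)>0$, the equality case of Proposition 5.2(3) can be written as

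$$G_\alpha(\mathbf w,\mathbf a)=s\,\|\mathbf{wa}\|_\alpha^{-s}\sum_jw_j^\alpha\,c^sd_s(a_j,c).\tag{7}$$

Let $b$ be an integer nearest to $c_\alpha(\mathbf v,\mathbf a)$.

The $z=0$ term on the left side of the lemma also appears on the right. So fix $\beta\in\{\alpha,2\}$ and $z\ge1$ with $\mathbf w=\mathbf w^{(z)}\ne\mathbf0$. On the support of $\mathbf w$ we have $a_j\ge z$. Abbreviate $c_\alpha(\mathbf w,\mathbf a)$ and $c_2(\mathbf w,\mathbf a)$ to $c_\alpha$ and $c_2$. We bound $G_\beta(\mathbf w,\mathbf a-z)$ in three cases.

**Case 1: $c_\beta\ge2z$.** Apply Proposition 5.2(3) with $c=c_\beta-z$, and then Proposition 2.2(1). This gives

$$G_\beta(\mathbf w,\mathbf a-z)\le4G_\beta(\mathbf w,\mathbf a).$$

**Case 2: $c_\beta<2z$ and $c_\alpha>Tz$.** Necessarily $\beta=2$. Let $\mathcal A=\{j:a_j\le4z\}$ and $\xi=\|\mathbf w\mathbf 1_{\mathcal A}\|_\alpha/\|\mathbf w\|_\alpha$. Since $c_2<2z$, Markov's inequality gives $\sum_{j\notin\mathcal A}w_j^2\le\frac14\|\mathbf w\|_2^2$. Hence

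$$G_2(\mathbf w,\mathbf a-z)\le\|\mathbf{wa}\|_2\le2z\|\mathbf w\|_2\le3z\|\mathbf w\mathbf 1_{\mathcal A}\|_\alpha\le\frac3T\,\xi\,\|\mathbf{wa}\|_\alpha .$$

On $\mathcal A$ we have $a_j\le c_\alpha/2$. Propositions 5.2(3) and 2.2(2) therefore give $G_\alpha(\mathbf w,\mathbf a)\ge\frac s8\xi^\alpha\|\mathbf{wa}\|_\alpha$. By (6),

$$G_2(\mathbf w,\mathbf a-z)\le\frac{24e}{sT}G_\alpha(\mathbf w,\mathbf a)+\eta\|\mathbf{wa}\|_1\le300L\,G_\alpha(\mathbf w,\mathbf a)+\eta\|\mathbf{wa}\|_1 .$$

**Case 3: $c_\beta<2z$ and $c_\alpha\le Tz$.** Define the heavy and light indices by

$$\mathcal H=\{j:a_j>Mz\},\qquad\mathcal L=\{j:z\le a_j\le Mz,\ a_j\ne b\}.$$

Let $b'$ be the point of $[z,Mz]$ closest to $b$. Then $|a_j-b'|$ is at most $a_j$ on $\mathcal H$, at most $Mz$ on $\mathcal L$, and zero on the rest of the support of $\mathbf w$. Proposition 5.2(2), with the scalar $b'-z$, gives

$$G_\beta(\mathbf w,\mathbf a-z)\le2\|\mathbf{wa}\mathbf 1_{\mathcal H}\|_\alpha+2Mz\|\mathbf w\mathbf 1_{\mathcal L}\|_\alpha.\tag{8}$$

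We charge the heavy term to the gain at the same $z$. Let $\xi=\|\mathbf{wa}\mathbf 1_{\mathcal H}\|_\alpha/\|\mathbf{wa}\|_\alpha$. On $\mathcal H$ we have $c_\alpha\le a_j/T$. So (7) and Proposition 2.2(4) give

$$G_\alpha(\mathbf w,\mathbf a)\ge\frac{s\log M}{4e}\,\xi^\alpha\|\mathbf{wa}\|_\alpha .$$

By (6), the heavy term of (8) is at most

$$32e^2L\,G_\alpha(\mathbf w,\mathbf a)+2\eta\|\mathbf{wa}\|_1\le300L\,G_\alpha(\mathbf w,\mathbf a)+2\eta\|\mathbf{wa}\|_1 .$$

We charge the light term to the gain at $z=0$. Let $\xi'=\|\mathbf v\mathbf 1_{\mathcal L}\|_\alpha/\|\mathbf{va}\|_\alpha$. On $\mathcal L$, the integer $a_j\ge1$ is at distance at least $\frac12$ from $c_\alpha(\mathbf v,\mathbf a)$. So (7), applied to $\mathbf v$, and Proposition 2.2(3) give

$$G_\alpha(\mathbf v,\mathbf a)\ge\frac s{12Mz}\,(\xi')^\alpha\|\mathbf{va}\|_\alpha .$$

By (5) and (6), the light term of (8) is at most

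$$2Mz\,(eM^{-3})^z\left(\frac{12eMz}s\,G_\alpha(\mathbf v,\mathbf a)+\eta\|\mathbf{va}\|_1\right).$$

By (5) and $(\log M)/M\le5e^{-5}$, the sum of these bounds over all $z\ge1$ is at most

$$\frac{48e^2}{sM}G_\alpha(\mathbf v,\mathbf a)+\eta\|\mathbf{va}\|_1\le50L\,G_\alpha(\mathbf v,\mathbf a)+\eta\|\mathbf{va}\|_1 .$$

Combining the three cases, each of the two values of $\beta$ satisfies

$$\sum_zG_\beta(\mathbf w^{(z)},\mathbf a-z)\le350L\sum_zG(\mathbf w^{(z)},\mathbf a)+3\eta\sum_z\|\mathbf w^{(z)}\mathbf a\|_1 .$$

Adding the two inequalities proves the lemma. ∎

### 5.3 The reduction

**Lemma 5.4.** *Let $0<\delta<1$ and $\log(1/\delta)\le q\le e^{-20}n/8$. Suppose $\mathbf x_1,\dots,\mathbf x_\ell$ have a $\delta$-error classifier that sees $q$ symbols drawn without replacement. Then $\nu_1,\dots,\nu_\ell$ have an $11\delta$-error classifier that uses $N=\lceil11200Lq\rceil$ i.i.d. samples, where $L=\log(n/\delta)/\log(n/(8q))$.*

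*Proof.* Take $\rho=8q/n$ and $\eta=\delta/n$ in Lemma 5.3. Let $\Psi(\mathbf w)=\|\mathbf w\|_\alpha+\|\mathbf w\|_2$. Fix a prior $\lambda$, and let $D\sim\lambda$.

Suppose we observe $k$ draws without replacement from $\mathbf x_D$, and $k'$ i.i.d. draws from $\nu_D$. The two samples are independent given $D$. Let $\phi(k,k')$ be the expectation of $\Psi$ at the posterior of $D$. For $\tau,t\ge0$, take independent

$$K\sim\mathrm{Bin}(n,1-e^{-\tau}),\qquad K'\sim\mathrm{Poisson}(nt),$$

and put $F(\tau,t)=\mathrm E[\phi(K,K')]$. In this experiment, let $Z_x$ and $Y_x$ count the occurrences of $x$ in the two samples. Let $\boldsymbol\pi$ be the posterior, which depends only on these counts.

**Step 1: the derivatives of $F$.** Since $\phi$ is bounded, $F$ is smooth. Differentiating the binomial and Poisson probabilities gives

$$\partial_\tau F=\mathrm E\big[(n-K)\big(\phi(K+1,K')-\phi(K,K')\big)\big],\qquad\partial_tF=n\,\mathrm E\big[\phi(K,K'+1)-\phi(K,K')\big],$$

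where the term with $K=n$ in the first expression is zero.

Given the data, the probability that $D=j$ and the next draw without replacement is $x$ equals $\pi_j(a_j(x)-Z_x)/(n-K)$. By homogeneity, the conditional expectation of $\Psi$ after this draw is

$$\frac1{n-K}\sum_x\Psi\big(\boldsymbol\pi(\mathbf a(x)-Z_x)\big).$$

Also $\sum_x(a_j(x)-Z_x)=n-K$ for every $j$. Hence the subtracted terms in $G_\beta(\boldsymbol\pi,\mathbf a(x)-Z_x)$ sum over $x$ to $(n-K)\|\boldsymbol\pi\|_\beta$. The same reasoning applies to an i.i.d. draw, and we obtain

$$\partial_\tau F=\sum_x\mathrm E\big[G(\boldsymbol\pi,\mathbf a(x)-Z_x)\big],\qquad\partial_tF=\sum_x\mathrm E\big[G(\boldsymbol\pi,\mathbf a(x))\big].\tag{9}$$

**Step 2: comparing the derivatives.** Suppose $r=e^\tau-1\le\rho$. Given $D=j$, the counts $Z_x\sim\mathrm{Bin}(a_j(x),1-e^{-\tau})$ are independent of each other and of the counts $Y_x$.

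Fix $x$, and fix a value $\omega$ of all the counts other than $Z_x$. With $v_j=\Pr(D=j,\omega,Z_x=0)$, we have

$$\Pr(D=j,\omega,Z_x=z)=v_j\binom{a_j(x)}zr^z .$$

As a vector in $j$, this is the posterior multiplied by $\Pr(\omega,Z_x=z)$. Apply Lemma 5.3, and sum over $\omega$ and $x$. The $\ell_1$ norms sum to $\sum_x\mathrm E[a_D(x)]=n$. By (9) and the homogeneity of $G$,

$$\partial_\tau F\le700L\,\partial_tF+6\eta n.\tag{10}$$

**Step 3: exchanging the samples.** Define $\tau_0$ by $1-e^{-\tau_0}=4q/n$. Then $\tau_0\le e^{\tau_0}-1\le\rho$. Let $t_0=700L\tau_0$. Integrating (10) along the segment from $(\tau_0,0)$ to $(0,t_0)$ gives

$$F(0,t_0)\ge F(\tau_0,0)-6\eta n\tau_0\ge F(\tau_0,0)-\delta.$$

At $(\tau_0,0)$, the Chernoff bound gives $\Pr(K<q)\le e^{-9q/8}\le\delta$. So $D$ can be guessed with error at most $2\delta$, which means $\mathrm E\|\boldsymbol\pi\|_\infty\ge1-2\delta$. Since $\Psi(\boldsymbol\pi)\ge2\|\boldsymbol\pi\|_\infty$, we conclude that $F(0,t_0)\ge2-5\delta$.

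On the other hand, every probability vector satisfies

$$\Psi(\boldsymbol\pi)\le1+\sqrt{\|\boldsymbol\pi\|_\infty}\le2-\tfrac12\big(1-\|\boldsymbol\pi\|_\infty\big).$$

So at $(0,t_0)$, where all samples are i.i.d., guessing the most likely value of $D$ has error at most $10\delta$.

The number $K'$ of samples there has mean at most $5600Lq$. Markov's inequality for $2^{K'}$ gives $\Pr(K'>N)\le e^{5600Lq}2^{-N}\le e^{-q}\le\delta$. Thus for every prior there is an $N$-sample rule with average error at most $11\delta$. There are finitely many deterministic $N$-sample rules, so the minimax theorem gives one randomized rule with error at most $11\delta$ for every $j$. ∎

*Proof (of Theorem 5.1).* Lemma 4.1 and disjointness give a $\delta$-error classifier that sees $q$ draws without replacement.

From $100q$ such draws we can generate $100$ independent samples of size $q$. Choose $100$ independent uniform $q$-tuples of distinct positions, and assign a new draw to each position when it first occurs. This has the same distribution as reading those positions in a uniformly permuted input.

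A plurality vote over the $100$ samples has error at most

$$\big(4\delta(1-\delta)\big)^{50}\le4\delta\,(8/9)^{49}\le\delta/11.$$

Now apply Lemma 5.4 with $100q$ in place of $q$ and $\delta/11$ in place of $\delta$. ∎

## 6 The Jensen-Shannon lower bound

Theorem 5.1 can be combined directly with (1). The following separate argument gives a loss that depends on $J$ and not on $\delta$.

**Theorem 6.1 (Decomposition without replacement).** *Let $\mathbf x_1,\dots,\mathbf x_\ell\in\mathcal X^n$ be any inputs, let $D\sim\lambda$, and suppose $J=JS_\lambda(\nu_1,\dots,\nu_\ell)>0$. Let $W_1,\dots,W_q$ be drawn without replacement from $\mathbf x_D$, where $1\le q\le e^{-20}n$. Then*

$$I(D;W_1,\dots,W_q)\le74\,qJ\left(1+\frac{\log^+(1/J)}{\log(n/q)}\right).$$

*Proof.* Put $\rho=q/n$, $M=\rho^{-1/4}$, $\eta=\min\{1,J\}$, and $\Lambda=1+\log(e/\eta)/\log M$. Let $\mu(x)=\mathrm E[a_D(x)]$, and discard the symbols with $\mu(x)=0$. By (4),

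$$nJ=\sum_x\mathrm E\big[d_0(a_D(x),\mu(x))\big].\tag{11}$$

After seeing $z$ copies of a symbol with mean count $\mu$, we predict the number of remaining copies to be

$$h_\mu(z)=\begin{cases}\mu-z&\text{if }\mu\ge2z,\\ \max\{b-z,\eta z\}&\text{if }\mu<2z,\end{cases}$$

where $b$ is an integer nearest to $\mu$. In the second case, $\eta z\le h_\mu(z)\le z$.

Suppose the symbol actually has $a$ copies, and $Z$ of them appear among the first $t<q$ draws. We claim that

$$\mathrm E\big[d_0(a-Z,h_\mu(Z))\big]\le9\Lambda\,d_0(a,\mu)+\eta\,\mathrm E[Z].\tag{12}$$

Write $\ell_z=d_0(a-z,h_\mu(z))$ for $0\le z\le a$. Whenever $\mu<2z$, formula (4) gives $\ell_z\le a\log(ea/(\eta z))$. Each $z$ falls into one of four cases.

1. **$\mu\ge2z$.** Proposition 2.2(1) gives $\ell_z\le4d_0(a,\mu)$.

2. **$\mu<2z$ and $a=b$.** Either the prediction is exact, or it equals $\eta z\ge a-z$. Since $d_0(u,c)\le c$ for $u\le c$, we get $\ell_z\le\eta z$.

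3. **$\mu<2z$, $a\ne b$, and $a>Mz$.** Here $d_0(a,\mu)\ge a\log(a/(2ez))\ge\frac a2\log(a/z)$. Hence $\ell_z\le2\Lambda\,d_0(a,\mu)$.

4. **$\mu<2z$, $a\ne b$, and $a\le Mz$.** Here $\ell_z\le Mz\Lambda\log M$, while $d_0(a,\mu)\ge1/(12Mz)$ by Proposition 2.2(3). A union bound gives $\Pr(Z=z)\le\binom az\rho^z$. By (5), all such $z$ together contribute at most
$$24e\,\frac{\log M}M\,\Lambda\,d_0(a,\mu)\le3\Lambda\,d_0(a,\mu)$$
to the expectation.

Adding the four contributions proves (12).

Let $\mathbf u$ be a nonnegative vector with sum $U>0$, and let $\mathbf h$ be a positive vector with sum $V$. Since $U\log(V/U)\le V-U$,

$$U\cdot D_{KL}(\mathbf u/U\parallel\mathbf h/V)\le\sum_xd_0(u_x,h_x).$$

Let $Z_x$ count the occurrences of $x$ among $W_1,\dots,W_t$. Given these draws and $D$, the next draw has distribution $\big((a_D(x)-Z_x)/(n-t)\big)_x$. The conditional mutual information is at most the expected KL divergence from this distribution to any distribution determined by the past draws. We use the one proportional to $(h_{\mu(x)}(Z_x))_x$. By (11) and (12),

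$$I(D;W_{t+1}\mid W_1,\dots,W_t)\le\frac{9\Lambda nJ+\eta t}{n-t}\le2(9\Lambda+1)J .$$

Finally, $\Lambda\le4\big(1+\log^+(1/J)/\log(n/q)\big)$. Summing over $t=0,\dots,q-1$ completes the proof. ∎

**Theorem 6.2 (Main theorem).** *Let $0\le\delta\le\frac12$. Let $\Delta$ be any adaptive public-coin algorithm, of cost at most $q$, that $(\epsilon,\delta)$-approximates $f:\mathcal X^n\to\mathcal Y$. Let $\mathbf x_1,\dots,\mathbf x_\ell$ be pairwise $\epsilon$-disjoint, let $\lambda$ be any distribution on $[\ell]$, and put*

$$B=H(\lambda)-\delta\log(\ell-1)-H_2(\delta).$$

1. *We have $q\cdot JS_\lambda(\psi_1,\dots,\psi_\ell)\ge B$.*

2. *Suppose that $f$ is symmetric, $\Delta$ uses no advice, $1\le q\le e^{-20}n$, and $J=JS_\lambda(\nu_1,\dots,\nu_\ell)>0$. Then*
$$q\cdot\left(1+\frac{\log^+(1/J)}{\log(n/q)}\right)\ \ge\ \frac B{74J}.$$

3. *If in addition $B\ge1$, the factor in parentheses is at most $3\log n/\log(n/q)$.*

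*Proof.* By disjointness, an acceptable output determines $D$. Part 1 therefore follows from Propositions 2.1 and 3.1. Part 2 follows from Lemma 4.1, Proposition 2.1, and Theorem 6.1.

Part 3 is immediate if $J\ge1$. Otherwise Part 2 gives

$$1\le74qJ\big(1+\tfrac12\log(1/J)\big)\le74q\sqrt J.$$

Hence $1/J\le(74q)^2\le n^2$, and the claim follows. ∎

Part 1, for algorithms with a single probe, is Theorem 6.5 of [Bar03]. Parts 2 and 3 give the following convenient form.

**Corollary 6.3.** *If $f$ is symmetric, $\Delta$ uses no advice, and $B\ge1$, then for every $\gamma\in(0,1)$,*

$$q\ge\Omega\big(\min\{n^{1-\gamma},\ \gamma B/J\}\big).$$

**Remark.** Theorem 6.1 does not require disjointness. Suppose that every output is acceptable for a set of inputs of $\lambda$-measure at most $\kappa$. The generalized Fano inequality (cf. [DW13]) gives $I(D;\mathrm{output})\ge(1-\delta)\log(1/\kappa)-\log2$. So Theorem 6.2 also holds with this quantity in place of $B$.

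## 7 Applications

### 7.1 Identifying a histogram

Fix inputs $\mathbf x_1,\dots,\mathbf x_\ell$ with distinct histograms. In the *identification problem*, the input is a permutation of some $\mathbf x_j$, and the task is to find $j$. Let $Q$ be its query complexity, and let $N$ be the i.i.d. sample complexity of classifying $\nu_1,\dots,\nu_\ell$. Both are taken with error $\frac13$.

**Theorem 7.1.** *For every alphabet, every $\ell\ge2$, and every $\gamma\in(0,1)$, if $N\le n^{1-\gamma}$, then $\Omega(\gamma N)\le Q\le N$.*

*Proof.* Uniform queries produce i.i.d. samples, so $Q\le N$. Let $q=\max\{Q,2\}\le2Q$.

If $q>e^{-30}n$, then $Q=\Omega(n)$ and we are done. Otherwise $\log(n/q)$ is at least both $30$ and $\gamma\log n-\log2$, so it is at least $\frac\gamma2\log n$. Theorem 5.1 now gives $N=O(q/\gamma)$. ∎

### 7.2 The duplicated source problem

A table is assembled from $m$ known, pairwise disjoint sources, each holding $k$ distinct records. One source has been loaded twice, so the table has $n=(m+1)k$ entries, in arbitrary order. The task is to name that source.

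**Theorem 7.2.** *Fix $\gamma>0$, and let $k\ge m^\gamma$. The query complexity of the duplicated source problem with error $\frac13$ is $\Theta(m\log m)$, with constants depending only on $\gamma$.*

*Proof.* A uniform query hits the duplicated source with probability $2/(m+1)$, and each other source with probability $1/(m+1)$. By the Chernoff and union bounds, the most frequently hit source is correct after $O(m\log m)$ queries, with probability at least $\frac23$.

For the lower bound, let $\lambda$ be uniform on the $m$ possibilities. We may assume that $m$ is large, so that $B\ge1$ and $B=\Omega(\log m)$. The average histogram is uniform on the $mk$ records, and

$$J=\frac2{m+1}\log\frac{2m}{m+1}+\frac{m-1}{m+1}\log\frac m{m+1}\le\frac{2\log2}{m+1}.$$

Apply Corollary 6.3 with the parameter $\gamma'=\gamma/(2+2\gamma)$, for which $n^{1-\gamma'}\ge m^{1+\gamma/2}$. ∎

For $k=m^{0.1}$, combining (1) with either the birthday simulation or Stam's bound gives only $m^{0.55+o(1)}$.

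## 8 Optimality

The loss in Theorems 5.1 and 6.2 is attained by the problem of finding one repeated symbol.

**Theorem 8.1.** *Let $32\le q\le n/2$. There is an identification problem on inputs of length $n$ that can be solved with $q$ queries and error $\delta=\frac13$, and for which the uniform prior has $B\ge1$ and*

$$\frac BJ\ \ge\ \Omega\!\left(q\cdot\frac{\log n}{\log(n/q)}\right).$$

*Every $\frac13$-error classifier for its histograms needs at least $B/J$ i.i.d. samples.*

*Proof.* Let $b=\lceil8n/q\rceil\le n/2$ and $\ell=n-b+1$. The input $\mathbf x_j$ contains $b$ copies of $j$ and one copy of every other symbol of $[\ell]$.

Query $q$ distinct random positions, and output a symbol that is seen twice, if there is one. The number of copies of $j$ seen is hypergeometric, with mean $\mu\ge8$ and variance at most $\mu$. By Chebyshev's inequality, the error probability is at most $\mu/(\mu-1)^2<\frac13$.

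The average histogram is uniform on $[\ell]$, so

$$J=\frac bn\log\frac{b\ell}n+\frac{\ell-1}n\log\frac\ell n\le\frac{b\log b}n=O\!\left(\frac{\log(n/q)}q\right).$$

Since $\ell\ge n/2\ge32$, we have $B\ge\frac23\log\ell-\log2$. This is at least $1$ and is $\Omega(\log n)$. The last assertion is (1). ∎

Theorem 8.1 concerns constant error. We do not know whether the dependence on $\delta$ in Theorem 5.1 can be improved when $\delta$ is smaller than every inverse polynomial in $n$.

## A Proof of Proposition 2.2

Write $v_\theta=(1-\theta)c+\theta u$. Since $v_\theta\le\max\{u,c\}$ and $s\le1$,

$$c^sd_s(u,c)\ge\tfrac12(u-c)^2\max\{u,c\}^{s-1}.\tag{13}$$

**Part 1.** If $u\ge c$, then $v_\theta-z\ge v_\theta/2$ and $c-z\ge c/2$. The shift therefore increases $d_s$ by a factor of at most $2^{1-s}\cdot2^s=2$.

If $u<c$, then $v_\theta-z\ge(1-\theta)(c-z)$. Using (13) in the last step,

$$d_s(u-z,c-z)\le\frac{(u-c)^2}{c-z}\le\frac{2(u-c)^2}c\le4d_s(u,c).$$

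**Part 2.** By (13), $d_s(u,c)\ge(c-u)^2/(2c)\ge c/8$.

**Part 3.** Since $u\ge1$, (13) gives $c^sd_s(u,c)\ge(u-c)^2/(2\max\{u,c\})$. For $c\le u-\frac12$, this is at least $1/(8u)$. For $c\ge u+\frac12$, it is increasing in $c$, and so is at least $1/(8u+4)\ge1/(12u)$.

**Part 4.** Substituting $y=v_\theta/u$ gives

$$c^sd_s(u,c)=u^{1+s}\int_{c/u}^1(1-y)y^{s-1}\,dy\ge u^{1+s}T^{-s}\int_{1/T}^1\Big(\frac1y-1\Big)dy\ge\frac{u^{1+s}}e(\log T-1).$$

The claim follows because $\log T\ge2$. ∎
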